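\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\spc}{\operatorname{sp}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title[Total variation asymptotics for symplectic diagrams]{Total variation asymptotics of Young diagrams for symplectic groups with arbitrary positive parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

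\begin{abstract}
Skew Howe duality for $Sp_{2n}\times Sp_{2k}$ turns $N=n+k$ positive parameters into a random Young diagram, or a point process on $\{1,\dots,N\}$. When all parameters equal one, its limit on a fixed finite set of bulk sites is known to be the discrete sine process. We allow arbitrary positive parameters and growing sets of sites. The sites are assumed regular: the density stays away from $0$ and $1$, and the associated saddle point is uniformly non-degenerate.

On every set $W$ of regular sites, an explicit sine kernel with a curved phase gives the law of the process with total variation error $O(|W|/N)$. We use this to find the asymptotic distance to the ordinary sine process on a mesoscopic window of half-length $L$. At a regular macroscopic point $u>0$ where the slope of the density $\rho$ stays away from zero, the distance is asymptotic to $\erf(\pi|\rho'(u)|L^2/8N)$. Thus the sine approximation holds exactly for $L=o(N^{1/2})$. If the wall is regular and $\rho''(0)$ stays away from zero, the hard-wall sine approximation holds exactly for $L=o(N^{2/3})$.
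\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Fill an $n\times 2k$ matrix with independent fair bits. Proctor's insertion algorithm \cite{Proctor} converts it into two symplectic tableaux whose shapes are complementary in the $n\times k$ rectangle. This is the combinatorial form of skew Howe duality for $Sp_{2n}\times Sp_{2k}$ \cite{Howe}. Taking characters in the duality, one obtains for all $x_1,\dots,x_n,y_1,\dots,y_k>0$ the probability measure
\begin{equation}\label{measure}
\mu(\lambda)=\frac{\spc_\lambda(x)\,\spc_{\overline\lambda'}(y)}{\prod_{i,j}(x_i+x_i^{-1}+y_j+y_j^{-1})},\qquad \lambda\subset k^n .
\end{equation}
Here $\overline\lambda'$ is the transposed complement of $\lambda$. Fair bits correspond to $x_i=y_j=1$, which we call the \emph{dimension measure}. We put $N=n+k$ and record a diagram by the point configuration
\[
X=\{\lambda_i+n-i+1\}_{i=1}^n\subset\{1,\dots,N\}.
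\]

For general linear groups the dimension measure is the Krawtchouk ensemble, whose local behavior is classical \cite{Johansson,BKMM}. Betea, Nazarov, Nikitin and Scrimshaw \cite{BNNS} obtained sine and edge limits for $GL_n\times GL_k$ when the parameters follow piecewise $C^1$ profiles.

For symplectic groups the limit shape of the dimension measure was found in \cite{NPS}. Nazarov and Selemenchuk \cite[Theorem 1]{NS} showed that in the bulk its correlation kernel converges pointwise to the discrete sine kernel. Nazarov, Nikitin and Selemenchuk \cite{NNS} then added the Airy and discrete Hermite limits, and the hard-wall sine limit at the origin. The hard-wall kernel had appeared earlier in the work of Borodin and Kuan \cite{BK}. The sine limits of \cite{NS,NNS} concern a fixed finite set of sites. They are restricted to $x_i=y_j=1$, where orthogonal polynomials are available.

In this paper we treat \eqref{measure} with arbitrary positive parameters, and we control all events depending on any $o(N)$ regular sites. We then determine how far the sine approximation extends. The parameters need not be bounded or have a limiting distribution.

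Let $\cP$ be the multiset of the $2N$ numbers $x_i^{\pm1}$, $-y_j^{\pm1}$, and set
\begin{equation}\label{FPhi}
F(z)=z^{-N}\prod_{p\in\cP}(1-pz),\qquad
\Phi(z)=-\frac{zF'(z)}{NF(z)}=\frac1N\sum_{p\in\cP}\frac1{1-pz}-1 .
\end{equation}
For real $u$ the equation $\Phi(z)=u$ has at most one root $z(u)$ with $\Im z>0$ (Lemma \ref{lem:saddle}). If it exists, put $\rho(u)=\frac1\pi\arg z(u)$. We call $u$ \emph{$\delta$-regular} if
\[
\delta\le\rho(u)\le1-\delta\qquad\text{and}\qquad |z\Phi'(z)|\ge\delta\quad\text{at }z=z(u).
\]
An integer $a$ is a \emph{$\delta$-regular site} if $a/N$ is $\delta$-regular. For such a site, define $h(a)>0$ and $\phi(a)$ by
\[
F(z)z^a=h(a)e^{i\phi(a)},\qquad z=z(a/N).
\]
For the dimension measure, with $\beta=(k-n)/N$,
\begin{equation}\label{rhodim}
\rho(u)=\frac1\pi\arccos\frac{\beta}{\sqrt{1-u^2}} .
\end{equation}
This is the density of \cite{NS}, where $u=2x$ and $\beta=1-4H$. All points with $1-\beta^2-u^2\ge\epsilon$ are then $\delta(\epsilon)$-regular; see Remark \ref{rem:regular}.

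The approximating kernel is
\begin{equation}\label{Tdef}
T(a,b)=\frac{\sin(\phi(a)-\phi(b))}{\pi(a-b)}-\frac{\sin(\phi(a)+\phi(b))}{\pi(a+b)},\qquad a,b\ge1,
\end{equation}
where the first fraction means $\rho(a/N)$ if $a=b$. For a kernel $A$ and a finite set $W$, let $\|A\|_W$ be the trace norm of $[A(a,b)]_{a,b\in W}$. For $Y\subset W$ put
\[
p_A(Y)=(-1)^{|W\setminus Y|}\det\nolimits_W(A-1_{W\setminus Y}).
\]
If $A$ is the correlation kernel of a process, $p_A(Y)$ is the probability that its configuration in $W$ equals $Y$.

\begin{thm}[Curved Sine Kernel]\label{thm:curved}
For every $\delta>0$ there is a constant $C$ with the following property. Let $n,k\ge1$, let $x_i,y_j>0$ be arbitrary, and let $W\subset\{1,\dots,N\}$ be any set of $\delta$-regular sites. Then $X\cap W$ has a correlation kernel $\widetilde K$ with $\|\widetilde K-T\|_W\le C|W|/N$, and
\[
\sum_{Y\subset W}\bigl|\mu(X\cap W=Y)-p_T(Y)\bigr|\le C\,\frac{|W|}{N}.
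\]
\end{thm}

The set $W$ need not be an interval, and it may touch the wall. To compare $X$ with the usual limit processes, let
\[
S(a,b)=\frac{\sin\pi\varrho(a-b)}{\pi(a-b)}
\]
be the discrete sine kernel of density $\varrho\in(0,1)$, and let $L\ge1$ be real. We consider two settings.
\begin{itemize}
\item[(B)] \emph{Bulk.} Here $a_0\in\{1,\dots,N\}$ and $W=\ZZ\cap[a_0-L,a_0+L]$. The process $\PP$ on $\ZZ$ has kernel $S$. We set $\ell=a_0$ and $\kappa=1$.
\item[(W)] \emph{Wall.} Here $a_0=0$ and $W=\ZZ\cap[1,L]$. The process $\PP$ on $\ZZ_{>0}$ has kernel $S(a,b)-S(a,-b)$. We set $\ell=N$ and $\kappa=\frac12$.
\end{itemize}
Put $u_0=a_0/N$. Let $d\in[0,1]$ be the total variation distance between the restrictions of $\mu$ and $\PP$ to $W$. Expand the rescaled density defect in Chebyshev polynomials of the second kind, and define its norm:
\begin{equation}\label{rdef}
r(t)=L\Bigl(\rho\Bigl(\frac{a_0+Lt}N\Bigr)-\varrho\Bigr)=\sum_{m\ge1}r_mU_{m-1}(t)\quad(|t|\le1),\qquad
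\|r\|_*^2=\pi^2\sum_{m\ge1}\frac{r_m^2}{m}.
\end{equation}

\begin{thm}[Distance to the Sine Process]\label{thm:distance}
Fix $\delta>0$. Let the positive parameters be arbitrary, and let $u_0$ be $\delta$-regular.
\begin{enumerate}
\item[(i)] If $\varrho=\rho(u_0)$, then $d\le C(L^2/N+L/a_0)$ in setting \textup{(B)}, and $d\le C(L^3/N^2+L/N)$ in setting \textup{(W)}.
\item[(ii)] Along any sequence of such data with $L\to\infty$, $L/\ell\to0$ and $\varrho-\rho(u_0)\to0$,
\[
d=(1+o(1))\,\erf\Bigl(\sqrt{\kappa/8}\;\|r\|_*\Bigr)+O(L/\ell).
\]
\end{enumerate}
The constant $C$ and the constant in $O(L/\ell)$ depend only on $\delta$.
\end{thm}

\begin{cor}\label{cor}
Let $u_0$ be $\delta$-regular, $\varrho=\rho(u_0)$, $L\to\infty$ and $L=o(N)$.
\begin{enumerate}
\item[(a)] In setting \textup{(B)}, if $u_0\ge\delta$ and $|\rho'(u_0)|\ge\delta$, then
\[
d=(1+o(1))\erf\Bigl(\frac{\pi|\rho'(u_0)|L^2}{8N}\Bigr).
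\]
In particular, $d\to0$ if and only if $L=o(N^{1/2})$.
\item[(b)] In setting \textup{(W)}, if $|\rho''(0)|\ge\delta$, then
\[
d=(1+o(1))\erf\Bigl(\frac{\pi|\rho''(0)|L^3}{16\sqrt3\,N^2}\Bigr)+O(L/N).
\]
In particular, $d\to0$ if and only if $L=o(N^{2/3})$.
\item[(c)] For the dimension measure,
\[
\pi|\rho'(u)|=\frac{|\beta u|}{(1-u^2)\sqrt{1-\beta^2-u^2}},\qquad \pi|\rho''(0)|=\frac{|\beta|}{\sqrt{1-\beta^2}} .
\]
If moreover $n=k$, then $d=O(L/\ell)$ in both settings.
\end{enumerate}
\end{cor}

For bounded $L$ and $x_i=y_j=1$, Theorem \ref{thm:distance}(i) recovers the bulk and hard-wall limit processes of \cite{NS,NNS}, now with the rate $1/N$. We do not treat the Airy and Hermite regimes.

Several ingredients come from earlier work. The saddle point analysis of double contour integrals follows Okounkov \cite{Okounkov}. For the dimension measure, the reflection formula of Proposition \ref{prop:kernel} corresponds to \cite[(3.22)]{NNS}. Distances between determinantal processes with Hermitian kernels were estimated in \cite{Baraud,DM}, and mesoscopic comparisons for the circular unitary ensemble were made in \cite{MM}. Our kernel is not Hermitian, so we prove a perturbation bound with the density matrices of quasi-free states \cite{PS}. The error function arises from Le Cam's local asymptotic normality \cite{LeCam}, applied to the sine process reweighted by a multiplicative functional \cite{Bufetov}.

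The plan is the following. Section \ref{sec:diagrams} gives a contour integral for the correlation kernel. Section \ref{sec:family} studies deformations of the sine kernel and computes their distance from the sine process. Section \ref{sec:asymptotics} contains saddle point estimates that are uniform in the parameters. The theorems are proved in Section \ref{sec:limit}. Section \ref{sec:conclusion} lists open problems, and the Appendix proves the perturbation bound. Unless stated otherwise, positive constants $c,C$ depend only on $\delta$ and may change from line to line.

\section{Random diagrams and their correlation kernel}\label{sec:diagrams}

The multiset $\cP$ is invariant under inversion. Hence $F(1/z)=F(z)$, and $\cP$ is the multiset of zeros of $F$. For integers $a,b$ define
\begin{equation}\label{Mdef}
M(a,b)=\frac1{(2\pi i)^2}\oint\!\oint\frac{F(w)w^b}{F(z)z^a}\,\frac{z}{w-z}\,\frac{dz}z\,\frac{dw}w .
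\end{equation}
The $z$-contour lies in $\Re z>0$ and surrounds the positive zeros of $F$. The $w$-contour is a small circle about $0$, disjoint from the $z$-contour. Both are oriented counterclockwise.

\begin{prop}\label{prop:kernel}
The process $X$ is determinantal, with kernel $K(a,b)=M(a,b)-M(a,-b)$.
\end{prop}

\begin{proof}
Both $\mu$ and $M$ are continuous in the parameters, so we may assume that the elements of $\cP$ are distinct. Let $(q_1,\dots,q_N)=(x_1,\dots,x_n,-y_1,\dots,-y_k)$, and let $V=[q_l^a-q_l^{-a}]_{a,l=1}^N$. This matrix is invertible by the Weyl denominator formula.

As in the determinantal proof of dual Cauchy identities (cf.\ \cite{BG}), expand $\det V$ along the first $n$ columns. The configuration of $\overline\lambda'$ is the complement of $X$ in $\{1,\dots,N\}$ \cite[I.(1.7)]{Macdonald}. The Laplace sign is $(-1)^{\sum_{a\in X}a}$ up to a constant, and the arguments $-y_j$ contribute $(-1)^{\sum_{b\notin X}b}$. The product of these signs does not depend on $X$. By the Weyl character formula, $\mu(\lambda)$ is therefore the term indexed by $X$, divided by $\det V$.

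Let $\Pi$ be the projection onto the first $n$ coordinates, and let $g$ be diagonal. Then
\[
\EE\prod_{a\in X}(1+g(a))=\frac{\det(V+gV\Pi)}{\det V}=\det(1+gV\Pi V^{-1}).
\]
It remains to check that $KV=V\Pi$. Evaluating the $z$-integral by residues gives
\begin{equation}\label{Theta}
\sum_bM(a,b)w^{-b}=\Theta_a(w):=\sum_{p\in\cP,\ p>0}\frac{p^{-a}F(w)}{F'(p)(w-p)} .
\end{equation}
This is a Laurent polynomial with exponents in $[-N,N-1]$, and $\Theta_a(p)=p^{-a}1_{p>0}$ for $p\in\cP$. Thus
\[
\sum_{b=1}^NK(a,b)(q_l^b-q_l^{-b})=\Theta_a(1/q_l)-\Theta_a(q_l)=(q_l^a-q_l^{-a})1_{l\le n}.\qedhere
\]
\end{proof}

Off the diagonal, the double integral splits into single ones. Put
\begin{equation}\label{Ddef}
D(z,w)=\frac{z(\Phi(z)-\Phi(w))}{w-z}=-\frac1N\sum_{p\in\cP}\frac{pz}{(1-pz)(1-pw)} .
\end{equation}
The operator $z\partial_z+w\partial_w$ annihilates $z/(w-z)$. It multiplies the first fraction in \eqref{Mdef} by $b-a+N(\Phi(z)-\Phi(w))$. Integration by parts therefore gives
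\begin{equation}\label{factor}
(a-b)M(a,b)=-\sum_{p\in\cP}I_p(a)J_p(b),
\end{equation}
where, on the same contours,
\[
I_p(a)=\frac1{2\pi i}\oint\frac{pz}{1-pz}\,\frac1{F(z)z^a}\,\frac{dz}z,\qquad
J_p(b)=\frac1{2\pi i}\oint\frac{F(w)w^b}{1-pw}\,\frac{dw}w .
\]
The integrand of $J_p$ is a Laurent polynomial, so its circle may have any radius.

\section{A family of deformed sine kernels}\label{sec:family}

\subsection{Trace norm estimates}
Multiplication by diagonal matrices with entries of modulus at most one does not increase the trace norm. Neither does taking real or imaginary parts entrywise. We use these facts without comment.

\begin{lemma}\label{lem:trace}
The following bounds hold for matrices with at most $m$ rows and at most $m$ columns, indexed by integers.
\begin{enumerate}
\item[(a)] The matrix $[f(a)g(b)1_{a\ne b}/(a-b)]$ has trace norm at most $\pi m\|f\|_\infty\|g\|_\infty$.
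\item[(b)] Let $g_a$ be $C^1$ functions on an interval of length at most $2$, and let $v_b$ be points of that interval. Then $[g_a(v_b)]$ has trace norm at most $Cm\max_a\|g_a\|_{C^1}$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hilbert's inequality, $[1_{a\ne b}/(a-b)]$ has operator norm at most $\pi$. The trace norm in (a) is thus at most $\pi\|f\|_{\ell^2}\|g\|_{\ell^2}$.

For (b), rescale the interval to $[0,\pi]$ and write $g_a(v)=\sum_{j\ge0}g_{aj}\cos jv$. Parseval's identity gives $\sum_j(1+j^2)|g_{aj}|^2\le C\|g_a\|_{C^1}^2$. The $j$-th term of the series is a rank-one matrix of norm at most $\sqrt m\,(\sum_a|g_{aj}|^2)^{1/2}$. Sum over $j$ using the Cauchy--Schwarz inequality.
\end{proof}

The next lemma turns trace norm estimates into estimates for probabilities. It is proved in the Appendix.

\begin{lemma}\label{lem:TV}
Let $Q$ and $A$ be matrices indexed by a finite set $W$. If $Q$ is Hermitian and $0\le Q\le1$, then
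\[
\sum_{Y\subset W}|p_A(Y)-p_Q(Y)|\le e^{4\|A-Q\|_W}-1 .
\]
In particular, if $p_A$ is a probability measure, then $\TV(p_A,p_Q)\le C\|A-Q\|_W$ with $C$ absolute.
\end{lemma}

For the rest of this section we work in setting (B) or (W), with $\delta\le\varrho\le1-\delta$. Put $\theta=\pi\varrho$, $t_a=(a-a_0)/L$ and $W'=\ZZ\cap[a_0-L,a_0+L]$. For a kernel $A$, let $A^\circ=A$ in setting (B), and $A^\circ(a,b)=A(a,b)-A(a,-b)$ in setting (W). Then $\PP$ has kernel $S^\circ$, and $\|A^\circ\|_W\le2\|A\|_{W'}$.

For a real function $r$ define
\[
S_r(a,b)=\frac{\sin\bigl(\theta(a-b)+\pi\int_{t_b}^{t_a}r\bigr)}{\pi(a-b)},\qquad S_r(a,a)=\varrho+\frac{r(t_a)}L .
\]
Let $e=r-\tilde r$. Up to unimodular diagonal factors inside the imaginary part, $S_r-S_{\tilde r}$ equals $\frac1{\pi L}\Im g(t_a,t_b)$, where
\begin{equation}\label{gdef}
g(t,s)=\frac{\exp(i\pi\int_s^te)-1}{t-s}
=i\pi\int_0^1e(s+v(t-s))\exp\Bigl(i\pi\int_s^{s+v(t-s)}e\Bigr)dv .
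\end{equation}
We have $\|g\|_{C^1}\le C(\|e\|_{C^1}+\|e\|_\infty^2)$. Lemma \ref{lem:trace}(b) gives
\begin{equation}\label{compare}
\|S_r^\circ-S_{\tilde r}^\circ\|_W\le C\epsilon(1+\epsilon),\qquad \epsilon=\|r-\tilde r\|_{C^1[-1,1]} .
\end{equation}

\subsection{Reweighted sine processes}
Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. For real $f\in C_c^\infty(\RR)$ set
\[
r_f(t)=\frac1{4\pi^2}\int|\omega|\hat f(\omega)e^{i\omega t}d\omega,\qquad
B_j=\frac1{2\pi}\int|\omega|^j|\hat f(\omega)|\,d\omega,\qquad X(f)=\sum_{a\in X}f(t_a).
\]
In setting (W) we always take $f$ even. Let $\PP^f$ be the measure with density $e^{X(f)}/\EE e^{X(f)}$ with respect to $\PP$. In this section $\EE$ refers to $\PP$.

The operator $S$ is the orthogonal projection of $\ell^2(\ZZ)$ onto the frequencies $[-\theta,\theta]$. Let $g(a)=e^{f(t_a)}$, and let $P^f$ be the orthogonal projection onto $g^{1/2}\Ran S$. Then $\PP^f$ is determinantal with kernel $(P^f)^\circ$ \cite{Bufetov}. To see this in setting (B), note that $P^f=g^{1/2}S(SgS)^{-1}Sg^{1/2}$. For finitely supported $v$,
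\[
\frac{\det(S(1+v)gS)}{\det(SgS)}=\det(1+vP^f),
\]
where the inverse and the determinants on the left are taken on $\Ran S$. The left side is the expectation of $\prod_{a\in X}(1+v(a))$ under $\PP^f$. In setting (W), restrict all operators to odd sequences.

\begin{lemma}\label{lem:tilt}
Each column of $P^f-S_{r_f}$ has $\ell^2(\ZZ)$-norm at most $CB_2e^{3B_0}L^{-2}$.
\end{lemma}

\begin{proof}
We use a Wiener--Hopf factorization of $g$. Translate so that $a_0=0$, and put
\[
\chi(x)=\frac1{2\pi}\int_0^\infty\hat f(\omega)e^{i\omega x/L}d\omega,\qquad \psi(x)=\theta x+\Im\chi(x).
\]
Then $e^{\Re\chi}=g^{1/2}$ and $\psi'(x)=\theta+\pi r_f(x/L)/L$. The column of $S_{r_f}$ with index $a$ is
\[
k_a(x)=\frac{\sin(\psi(x)-\psi(a))}{\pi(x-a)},\qquad x\in\ZZ .
\]
Expanding the exponential, we find $e^{\pm\chi(x)}=\int_{[0,\infty)}e^{i\omega x}d\nu_\pm(\omega)$ with
\begin{equation}\label{nu}
\int\omega^2d|\nu_\pm|\le L^{-2}(B_2+B_1^2)e^{B_0}\le L^{-2}B_2e^{2B_0}=:\epsilon .
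\end{equation}
Here we used $B_1^2\le B_0B_2$. For real $x$,
\begin{align*}
2ig^{1/2}(x)\sin(\psi(x)-\psi(a))&=e^{-i\psi(a)}e^{i\theta x+\chi(x)}-\text{c.c.},\\
2ig^{-1/2}(x)\sin(\psi(x)-\psi(a))&=e^{-i\psi(a)}e^{i\theta x-\overline{\chi(x)}}-\text{c.c.}
\end{align*}
Write these two functions as $\int e^{i\omega(x-a)}dm_\pm(\omega)$. Both vanish at $x=a$, so $m_\pm(\RR)=0$. Integration by parts yields
\[
g^{\pm1/2}(x)k_a(x)=\frac1{2\pi}\int e^{i\omega(x-a)}\vartheta_\pm(\omega)\,d\omega,\qquad
\vartheta_\pm(\omega)=m_\pm((\omega,\infty))=-m_\pm((-\infty,\omega]).
\]

In the first line, the displayed term has spectrum in $[\theta,\infty)$ and equals $g^{1/2}(a)$ at $x=a$. Its conjugate has spectrum in $(-\infty,-\theta]$. Hence $\vartheta_+=g^{1/2}(a)$ on $(-\theta,\theta)$. By \eqref{nu}, $|\vartheta_+(\omega)|\le C\epsilon/\omega^2$ for $|\omega|\ge\pi$.

In the second line, the two spectra lie in $(-\infty,\theta]$ and $[-\theta,\infty)$. By \eqref{nu}, $|\vartheta_-(\omega)|\le\epsilon/\omega^2$ for $|\omega|>\theta$.

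Restricting $x$ to $\ZZ$ replaces $\vartheta_\pm$ by their $2\pi$-periodizations. Let $\mathbf e_a$ be the unit vector at $a$. We obtain
\[
\|Sg^{1/2}(k_a-\mathbf e_a)\|\le C\epsilon,\qquad \|(1-S)g^{-1/2}k_a\|\le C\epsilon .
\]
Since $g^{\pm1/2}\le e^{B_0}$, the first bound gives $\|P^f(k_a-\mathbf e_a)\|\le C\epsilon e^{B_0}$. The second gives $\|(1-P^f)k_a\|\le C\epsilon e^{B_0}$. These two vectors add up to $k_a-P^f\mathbf e_a$.
\end{proof}

\subsection{Distance from the sine process}

\begin{prop}\label{prop:LAN}
Let $L\to\infty$ and fix $\Xi>0$. Let $0<\xi\le\Xi$, and let $q$ be a real polynomial of degree at most $1+\log L$ with $\|q\|_*=1$. In setting \textup{(W)} assume that $q$ is even. Both $\xi$ and $q$ may depend on $L$. Then there is a Hermitian kernel $Q$ on $W$, with $0\le Q\le1$, such that
\[
\|Q-S^\circ_{\xi q}\|_W=o(\xi),\qquad \TV(p_Q,\PP|_W)=(1+o(1))\erf\bigl(\xi\sqrt{\kappa/8}\bigr).
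\]
\end{prop}

\begin{proof}
Constants in this proof may also depend on $\Xi$.

\emph{Step 1: the test function.} Write $q=\sum q_mU_{m-1}$, and define
\[
f_0(t)=2\pi\sum_m\frac{q_m}m\sin(m\arccos t)\quad(|t|\le1),\qquad f_0(t)=0\quad(|t|>1).
\]
We use the classical identity \cite[Ch.~9]{MH}
\[
\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sin(m\arccos s)}{t-s}\,ds=\cos(m\arccos t),\qquad|t|<1 .
\]
The multiplier $|\omega|$ is the derivative of the Hilbert transform, so $r_{f_0}=q$ on $(-1,1)$. Consider the positive form
\[
\mathcal E(f,g)=\frac1{4\pi^2}\int|\omega|\,\hat f\,\overline{\hat g}\,d\omega=\int g\,r_f\,dt .
\]
It is invariant under dilations. It applies to $f_0$, because $f_0'\in L^{3/2}$. Orthogonality of the $U_m$ gives $\mathcal E(f_0,f_0)=\|q\|_*^2=1$, and also $\|f_0\|_{L^1}\le C$.

Since $|q_m|\le\sqrt m$, the following quantities are bounded by a fixed power of $\log L$: the norm $\|q\|_{C^2[-1,1]}$, the total variation of $f_0$, and the H\"older constant of $f_0$ with exponent $\frac12$.

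Fix a smooth even probability density $\zeta$ supported in $(-1,1)$. Put $\varepsilon=L^{-1/10}$, $\zeta_\varepsilon=\varepsilon^{-1}\zeta(\cdot/\varepsilon)$, and
\[
f=f_0\bigl(\cdot/(1+\varepsilon)\bigr)*\zeta_\varepsilon .
\]
For large $L$ this function is supported in $[-2,2]$. On $[-1,1]$ we have $r_f=(1+\varepsilon)^{-1}q(\cdot/(1+\varepsilon))*\zeta_\varepsilon$. Therefore
\begin{equation}\label{approx}
\|r_f-q\|_{C^1[-1,1]}\le L^{-1/10+o(1)},\qquad \|f-f_0\|_\infty\le L^{-1/20+o(1)} .
\end{equation}
Moreover $\mathcal E(f,f)\le1$, and $\mathcal E(f,f_0)=\int f_0r_f\to1$. By Cauchy--Schwarz, $\mathcal E(f,f)\to1$.

Apply Cauchy--Schwarz to the integrals $B_j$, using $\mathcal E(f_0,f_0)=1$ and the rapid decay of $\hat\zeta(\varepsilon\omega)$. For $B_0$ on $|\omega|\le1$, use $|\hat f|\le C$ instead. This gives
\[
B_0\le C\sqrt{\log L},\qquad B_1\le CL^{1/10},\qquad B_2\le CL^{1/5}.
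\]
Let $s$ range over any fixed bounded interval. By Lemma \ref{lem:tilt}, for large $L$ all columns of $P^{sf}-S_{sr_f}$ have norm at most $|s|L^{-3/2}$.

Let $Q$ be the restriction of $(P^{\xi f})^\circ$ to $W$. The trace norm is at most the sum of the column norms. Together with \eqref{compare} and \eqref{approx}, this proves the first assertion.

\emph{Step 2: exponential moments.} We prove a uniform version of the central limit theorem for linear statistics (cf.\ \cite{Soshnikov}). Let $Z=X(f)-\EE X(f)$. By Step 1,
\[
\frac d{ds}\log\EE e^{sZ}=\sum_af(t_a)\bigl[(P^{sf})^\circ-S^\circ\bigr](a,a)
=\sum_af(t_a)\bigl[S^\circ_{sr_f}-S^\circ\bigr](a,a)+o(|s|).
\]
The unreflected part is the Riemann sum $\frac sL\sum_a(fr_f)(t_a)$. Since $\|(fr_f)'\|_\infty=o(L)$, it equals $s\kappa\,\mathcal E(f,f)+o(|s|)$.

In setting (W) there is also the reflected part
\[
-\frac1L\Im\sum_{a\ge1}e^{2i\theta a}v(t_a),\qquad v(t)=f(t)\,\frac{\exp(i\pi s\int_{-t}^tr_f)-1}{2\pi t}.
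\]
By \eqref{gdef}, $\|v\|_{C^1}\le C|s|L^{3/10}$. The partial sums of $e^{2i\theta a}$ are bounded by $1/\sin\theta$. Summation by parts shows that the reflected part is $o(|s|)$. In both settings, uniformly for bounded $s$,
\begin{equation}\label{mgf}
\log\EE e^{sZ}=(\kappa+o(1))s^2/2 .
\end{equation}

\emph{Step 3: restriction to the window.} The variable $Z_0=X(f_0)-\EE X(f_0)$ depends only on $X\cap W$. Put $e=f-f_0$, and let $\operatorname{var}(e)$ be its total variation. The kernel $S^\circ$ is an orthogonal projection, and $|S^\circ(a,b)|\le|a-b|^{-1}$. Hence
\[
\EE(Z-Z_0)^2=\frac12\sum_{a,b}(e(t_a)-e(t_b))^2S^\circ(a,b)^2
\le C\|e\|_\infty\operatorname{var}(e)\sum_{j\ge1}\frac{\min(j,L)}{j^2}.
\]
This tends to zero by \eqref{approx}. So $(Z,Z_0)$ converges in law to $(\mathcal N,\mathcal N)$, where $\mathcal N$ is a centered Gaussian variable of variance $\kappa$.

It suffices to prove the second assertion along subsequences with $\xi\to\xi_*\in[0,\Xi]$. By \eqref{mgf}, the density of $\PP^{\xi f}$ is
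\[
\Lambda=\exp\bigl(\xi Z-(\kappa+o(1))\xi^2/2\bigr).
\]
Thus $|\Lambda-1|/\xi\le Ce^{(\Xi+1)|Z|}$, which is bounded in $L^2$ by \eqref{mgf}. Jointly with $Z_0$, the variable $(\Lambda-1)/\xi$ converges in law to $\Psi(\mathcal N)$, where
\[
\Psi(y)=\frac{e^{\xi_*y-\kappa\xi_*^2/2}-1}{\xi_*}\quad(\xi_*>0),\qquad\Psi(y)=y\quad(\xi_*=0).
\]
Note that $\Psi(y)>0$ exactly when $y>\kappa\xi_*/2$. We have
\[
\EE\bigl[(\Lambda-1)1_{Z_0>\kappa\xi_*/2}\bigr]\le\TV(p_Q,\PP|_W)\le\EE(\Lambda-1)_+ .
\]
The lower bound tests an event in $W$. The upper bound is the distance between the unrestricted processes. After division by $\xi$, both bounds tend to $\EE\Psi(\mathcal N)_+$. This Gaussian integral equals $\lim\xi^{-1}\erf(\xi\sqrt{\kappa/8})$, which is positive.
\end{proof}

\section{Asymptotics of the integrals}\label{sec:asymptotics}

Let $G(s)=\frac1N\log F(e^s)$ be a holomorphic branch in the strip $0<\Im s<\pi$. Then $G'(s)=-\Phi(e^s)$. Put $s(u)=\log z(u)$. For real $p$,
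\[
|1-pe^s|\ge\sin(\Im s)\max(1,|pe^s|).
\]
Consequently, in every narrower strip, the functions $G'$, $1/(1-pe^s)$ and $pe^s/(1-pe^s)$ are bounded independently of the parameters. The same is true of each of their derivatives.

\begin{lemma}\label{lem:saddle}
\begin{enumerate}
\item[(a)] For real $u$, the root $z(u)$ is unique if it exists, and then $|u|<1$.
\item[(b)] If $u$ is $\delta$-regular, so is $-u$, and $\rho(-u)=\rho(u)$. At regular sites, $h(-a)=h(a)$ and $e^{i\phi(-a)}=e^{-i\phi(a)}$.
\item[(c)] There is $\eta=\eta(\delta)>0$ with the following property. If $u_0$ is $\delta$-regular, then $s(u)$ extends holomorphically to $|u-u_0|\le2\eta$, with $|s(u)-s(u_0)|\le1$. All real points of this disc are $\delta/2$-regular.
\item[(d)] For $a,b$ in an interval of regular points, $\phi(a)-\phi(b)=\pi\int_b^a\rho(t/N)\,dt$ modulo $2\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The degree of $\Phi$ equals the number $m$ of its distinct poles, all of which are real and simple. Between two consecutive poles of the same sign, $\Phi$ takes every real value. This gives $m-2$ real roots and leaves room for at most one conjugate pair.

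Put $d_p=|1-pz|^2$ at $z=z(u)$. Take the imaginary and real parts of $\Phi(z)=u$, and then use $\sum_pd_p/d_p=2N$. We get
\begin{equation}\label{sums}
\sum_p\frac p{d_p}=0,\qquad\sum_p\frac1{d_p}=N(1+u),\qquad\sum_p\frac{p^2|z|^2}{d_p}=N(1-u).
\end{equation}
Hence $|u|<1$.

(b) We have $\Phi(1/z)=-\Phi(z)$, so $z(-u)=1/\overline{z(u)}$. The claims follow from this and $F(1/z)=F(z)$.

(c) This is the inverse function theorem, since $|G''(s(u_0))|\ge\delta$ and $G'''$ is bounded nearby.

(d) Since $G'(s(u))=-u$, the derivative of $NG(s(t/N))+t\,s(t/N)$ in $t$ is $s(t/N)$. Take imaginary parts.
\end{proof}

Now fix a $\delta$-regular site $a$. Write $z_0=z(a/N)=e^{s_0}$ and $s_0=\tau_0+i\alpha_0$. Define
\[
H(s)=\frac1N\log\Bigl|\frac{F(e^s)e^{as}}{F(z_0)z_0^a}\Bigr| .
\]

\begin{lemma}\label{lem:contours}
\begin{enumerate}
\item[(a)] For $w=|z_0|e^{i\alpha}$ and $p\in\cP$,
\[
|F(w)|\le|F(z_0)|e^{-cN(\cos\alpha-\cos\alpha_0)^2},\qquad
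\Bigl|\frac{F(w)}{1-pw}\Bigr|\le C|F(z_0)|e^{-cN(\cos\alpha-\cos\alpha_0)^2}.
\]
Moreover $\Re G''(s_0)\ge c$.
\item[(b)] For every sufficiently small $\epsilon=\epsilon(\delta)>0$ there is a staircase path in the strip $c\le\Im s\le\pi-c$, running from $\Re s=+\infty$ to $\Re s=-\infty$, with the following properties. Its length is at most $C$ per unit of $\Re s$. It contains the segment $s_0+[-\epsilon,\epsilon]$, on which $H(s)\ge c|s-s_0|^2$. On the rest of the path, $|\Re s-\tau_0|\ge\epsilon$ and $H(s)\ge c|\Re s-\tau_0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $|1-pw|^2/d_p=1+e_p$, where
\[
e_p=\frac{2p|z_0|}{d_p}(\cos\alpha_0-\cos\alpha).
\]
Then $-1\le e_p\le C$, and $\sum_pe_p=0$ by \eqref{sums}. On this range $1+e\le\exp(e-ce^2)$, so
\[
|F(w)/F(z_0)|^2=\prod_p(1+e_p)\le\exp\Bigl(-c\sum_pe_p^2\Bigr).
\]
Regularity gives $\sum_p|pz_0|/d_p\ge N|z_0\Phi'(z_0)|\ge N\delta$. By Cauchy--Schwarz,
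\[
\sum_pe_p^2\ge2N\delta^2(\cos\alpha-\cos\alpha_0)^2 .
\]
This proves the first bound. Omitting one factor changes the exponential majorant by a bounded factor, and $d_p\ge c$. This proves the second bound. Expanding the first bound at $\alpha=\alpha_0$ gives $\Re G''(s_0)\ge c$.

(b) The estimate on the segment follows from (a) and Taylor's formula. Put $m(\tau)=\max_\alpha H(\tau+i\alpha)$. This function is convex by Hadamard's three circles theorem. By (a), $m(\tau_0)=0$. Also $m(\tau_0\pm\epsilon)\ge m_1:=c\epsilon^2$. Hence
\[
m(\tau)\ge m_1|\tau-\tau_0|/\epsilon\qquad\text{for }|\tau-\tau_0|\ge\epsilon .
\]

For fixed $\tau$, each $|1-pe^{\tau+i\alpha}|^2$ is a nonnegative affine function of $\cos\alpha\in[-1,1]$. This has two consequences. First, $H$ is concave in $\cos\alpha$. Second, multiplying $\cos\alpha$ by $1-\epsilon'$ lowers $H$ by at most $-\log(1-\epsilon')$.

Choose $\epsilon'=\epsilon'(\delta)>0$ with $-\log(1-\epsilon')\le m_1/4$ and $|\cos\alpha_0|\le1-\epsilon'$. For each $\tau$ with $|\tau-\tau_0|\ge\epsilon$, there is then $\alpha(\tau)$ such that
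\[
|\cos\alpha(\tau)|\le1-\epsilon',\qquad H(\tau+i\alpha(\tau))\ge\tfrac34m_1|\tau-\tau_0|/\epsilon .
\]
In the strip $|\cos\alpha|\le1-\epsilon'$, the function $H$ has a Lipschitz constant $C'=C'(\delta)$. Put $\Delta=\min(\epsilon,m_1/4C')$ and $\tau_j=\tau_0+\epsilon+(j-1)\Delta$ for $j\ge1$.

Starting from $s_0+\epsilon$, move vertically to $\tau_1+i\alpha(\tau_1)$, then horizontally to $\Re s=\tau_2$, then vertically to $\tau_2+i\alpha(\tau_2)$, and so on. On horizontal pieces, the Lipschitz bound gives $H\ge\frac14m_1|\tau-\tau_0|/\epsilon$. On vertical pieces, concavity bounds $H$ below by the smaller endpoint value. Build the path to the left of $s_0-\epsilon$ in the same way.
\end{proof}

\begin{remark}\label{rem:regular}
Expanding $\sum_p\log(1+e_p)$ to second order gives
\[
-\Re\bigl(z\Phi'(z)\bigr)=\frac2N\sum_p\frac{p^2(\Im z)^2}{|1-pz|^4},\qquad z=z(u).
\]
Suppose that a fixed fraction of the parameters lies in a fixed compact subset of $(0,\infty)$. Then $u$ is $\delta$-regular, for a fixed $\delta$, whenever $z(u)$ lies in a fixed compact subset of the upper half-plane.

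For the dimension measure, $\Phi(z)=u$ reads $(1+u)z^2-2\beta z+1-u=0$. This gives \eqref{rhodim} and the regularity statement following it.
\end{remark}

Let $\gamma(u)=G''(s(u))^{-1/2}$, with the principal branch.

\begin{prop}\label{prop:asympt}
Let $a$ be a $\delta$-regular site, $u=a/N$ and $z=z(u)$. Uniformly in $p\in\cP$,
\begin{align*}
h(a)I_p(a)&=\frac1{\sqrt{2\pi N}}\Bigl[2\Re\frac{i\gamma(u)e^{-i\phi(a)}pz}{1-pz}+O(1/N)\Bigr],\\
\frac{J_p(a)}{h(a)}&=\frac1{\sqrt{2\pi N}}\Bigl[2\Re\frac{\gamma(u)e^{i\phi(a)}}{1-pz}+O(1/N)\Bigr],\\
M(a,a)&=\rho(u)+O(1/N).
\end{align*}
The implied constants depend only on $\delta$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the image under $\exp$ of the path from Lemma \ref{lem:contours}, followed by its mirror image running from $0$ to $\infty$. Since $|a|<N$, the function $1/(F(z)z^a)$ decays at $0$ and at $\infty$. So we may compute $I_p$ on $\Gamma$. We compute $J_p$ on the circle $|w|=|z_0|$.

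The two half-planes give conjugate contributions. By Lemma \ref{lem:contours}, everything outside the $\epsilon$-neighborhoods of the saddle points is $O(e^{-cN})$ after normalization by $h(a)$. Near $z_0$,
\[
F(z_0e^\sigma)(z_0e^\sigma)^a=h(a)e^{i\phi(a)}\exp\bigl(NG''(s_0)\sigma^2/2+O(N|\sigma|^3)\bigr).
\]
For $I_p$ the variable $\sigma$ is real and decreasing. For $J_p$ it equals $iy$ with $y$ increasing. We have $\Re G''(s_0)\ge c$, and the derivatives of the phase and amplitudes are uniformly bounded. Laplace's method gives the first two formulas. The terms of relative order $N^{-1/2}$ are odd and integrate to zero.

For the diagonal, let $\mathcal D$ be the region bounded by $\Gamma$ that contains the positive axis. By the residue theorem, for non-real $w\notin\Gamma$ the polynomial \eqref{Theta} equals
\[
\Theta_a(w)=w^{-a}1_{w\in\mathcal D}+\frac{F(w)}{2\pi i}\int_\Gamma\frac{dz}{F(z)z^a(w-z)} .
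\]
This identity extends to repeated parameters by continuity. The circle $|w|=|z_0|$ meets $\mathcal D$ in the arc $|\arg w|<\alpha_0$. Therefore
\[
M(a,a)=\rho(u)+\frac1{(2\pi i)^2}\int_{|w|=|z_0|}\int_\Gamma\frac{F(w)w^a}{F(z)z^a}\,\frac z{w-z}\,\frac{dz}z\,\frac{dw}w .
\]
The factor $z/(w-z)$ is bounded unless $z$ and $w$ are near the same saddle point. The region where it is bounded contributes $O(N^{-1/2})\cdot O(N^{-1/2})$.

Near $z_0$, put $z=z_0e^\sigma$, $w=z_0e^{iy}$ and $R^2=\sigma^2+y^2$, where $|\sigma|,|y|\le\epsilon$. For small $\epsilon$ the integrand is
\[
\frac{e^{-NG''(s_0)R^2/2}}{iy-\sigma}+O\bigl((1+NR^2)e^{-cNR^2}\bigr).
\]
The first term is integrable and odd under $(\sigma,y)\mapsto(-\sigma,-y)$. The second integrates to $O(1/N)$. The conjugate saddle point is treated in the same way.
\end{proof}

\section{Limiting behavior of the point process}\label{sec:limit}

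On regular sites of either sign, define
\[
\widetilde M(a,b)=\frac{h(a)}{h(b)}M(a,b),\qquad
\Sigma(a,b)=\frac{\sin(\phi(a)-\phi(b))}{\pi(a-b)},\qquad\Sigma(a,a)=\rho(a/N).
\]
By Proposition \ref{prop:kernel} and Lemma \ref{lem:saddle}(b),
\[
\widetilde K(a,b)=\widetilde M(a,b)-\widetilde M(a,-b)
\]
is a diagonal conjugate of $K$, and hence a correlation kernel. Likewise $T(a,b)=\Sigma(a,b)-\Sigma(a,-b)$.

\begin{proof}[Proof of Theorem \ref{thm:curved}]
Let $V=W\cup(-W)$, and write $u=a/N$, $v=b/N$. Cut $V$ at all gaps longer than $\eta N$. This produces at most $C$ clusters. By Lemma \ref{lem:saddle}(c), the convex hull of each rescaled cluster consists of $\delta/2$-regular points. On this hull, the derivatives of $s$, $\rho$ and $\gamma$ of any fixed order are bounded.

\emph{Step 1: $\|\widetilde M-\Sigma\|_V\le C|V|/N$.} First take a block whose rows and columns belong to different clusters. There
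\[
\frac1{a-b}=\frac1N\cdot\frac1{u-v},\qquad|u-v|\ge\eta .
\]
By Lemma \ref{lem:trace}(b), this matrix has trace norm at most $C|V|/N$. The block of $\Sigma$ therefore obeys the same bound. So does the block of $\widetilde M$: by Proposition \ref{prop:asympt}, formula \eqref{factor} gives $2N$ products with factors of size $O(N^{-1/2})$.

Now let $a$ and $b$ lie in the same cluster. Put
\[
A_+(u,v)=\gamma(u)\gamma(v)D\bigl(z(u),z(v)\bigr),\qquad
A_-(u,v)=\gamma(u)\overline{\gamma(v)}D\bigl(z(u),\overline{z(v)}\bigr).
\]
By \eqref{Ddef}, these functions have bounded derivatives of every fixed order. Also $D(z,z)=-z\Phi'(z)$, and $\Phi(z(u))=\Phi(\overline{z(u)})$. Hence
\[
A_+(u,u)=1,\qquad A_-(u,u)=0 .
\]
Insert Proposition \ref{prop:asympt} into \eqref{factor}. This gives
\[
(a-b)\widetilde M(a,b)=\frac1\pi\Re\Bigl\{ie^{-i\phi(a)}\bigl[e^{i\phi(b)}A_+(u,v)+e^{-i\phi(b)}A_-(u,v)\bigr]\Bigr\}+\mathcal R(a,b).
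\]
The remainder $\mathcal R$ is a sum of $4N$ products $f(a)g(b)$ with $\|f\|_\infty\|g\|_\infty\le CN^{-2}$. By Lemma \ref{lem:trace}(a), the matrix $[1_{a\ne b}\mathcal R(a,b)/(a-b)]$ has trace norm at most $C|V|/N$.

Replacing $A_+$ by $1$ and $A_-$ by $0$ turns the main term into $(a-b)\Sigma(a,b)$. The difference, divided by $a-b$, is
\[
\frac1{\pi N}\Re\Bigl\{ie^{-i\phi(a)}\Bigl[e^{i\phi(b)}\frac{A_+(u,v)-1}{u-v}+e^{-i\phi(b)}\frac{A_-(u,v)}{u-v}\Bigr]\Bigr\}.
\]
Both quotients extend across $u=v$ with bounded $C^1$ norms. By Lemma \ref{lem:trace}(b), this matrix has trace norm at most $C|V|/N$.

What remains is a diagonal matrix. Its entries are $O(1/N)$ by the last formula of Proposition \ref{prop:asympt}. This completes Step 1, and it follows that $\|\widetilde K-T\|_W\le C|W|/N$.

\emph{Step 2: $T$ is close to a kernel between $0$ and $1$.} On one cluster, choose $\phi$ with $\phi'(t)=\pi\rho(t/N)$. Let $\bar\rho(u,v)$ be the mean of $\rho$ between $u$ and $v$. The function $\sin t/t$ is positive definite, so
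\[
\Sigma^+(a,b)=\sqrt{\rho(u)\rho(v)}\,\frac{\sin(\phi(a)-\phi(b))}{\phi(a)-\phi(b)}
\]
is positive semidefinite. Furthermore,
\[
\Sigma(a,b)-\Sigma^+(a,b)=\frac{\sin(\phi(a)-\phi(b))}{\pi N}\cdot\frac{1-\sqrt{\rho(u)\rho(v)}/\bar\rho(u,v)}{u-v}.
\]
The last quotient has bounded $C^1$ norm. Apply Lemma \ref{lem:trace}(b) here, and use Step 1 for the blocks between clusters. We find that $\Sigma$ is within trace distance $C|V|/N$ of a positive semidefinite matrix on $V$. Consequently, the absolute values of its negative eigenvalues sum to at most $C|V|/N$.

The same holds for $1-\Sigma$. Indeed, conjugation by $(-1)^a$ turns it into a kernel of the same form, with phase $\pi a-\phi(a)$ and density $1-\rho$.

The matrix $T$ is the restriction of $\Sigma$ to odd functions on $V$, so its eigenvalues are among those of $\Sigma$. Move each eigenvalue of $T$ to the nearest point of $[0,1]$. This gives a Hermitian $Q$ with $0\le Q\le1$ and $\|T-Q\|_W\le C|W|/N$.

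Finally, apply Lemma \ref{lem:TV} to the pairs $(\widetilde K,Q)$ and $(T,Q)$. Since $|W|\le N$, both exponential bounds are at most $C|W|/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
We may assume that $L\le\min(\eta N,\ell/2)$. Otherwise (i) is trivial, and in (ii) this holds eventually. All sites of $W$ are then $\delta/2$-regular. By Lemma \ref{lem:saddle}(d), $\Sigma=S_r$ on $W'$, with $r$ as in \eqref{rdef}.

In setting (W) this says that $T=S_r^\circ$. In setting (B) we must also discard the second term of \eqref{Tdef}. The matrix $[1/(a+b)]_{a,b\in W}$ is positive semidefinite, with trace at most $|W|/a_0$. In both settings, Theorem \ref{thm:curved} therefore gives
\begin{equation}\label{window}
\|\widetilde K-S_r^\circ\|_W\le CL/\ell .
\end{equation}

(i) If $\varrho=\rho(u_0)$, then $\|r\|_{C^1}\le CL^2/N$. At the wall $\rho$ is even, so $\|r\|_{C^1}\le CL^3/N^2$. If $\|r\|_{C^1}\ge1$ there is nothing to prove. Otherwise combine \eqref{window}, \eqref{compare} with $\tilde r=0$, and Lemma \ref{lem:TV}.

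(ii) It suffices to treat subsequences along which $\|r\|_*$ is bounded or tends to infinity.

Suppose first that $\|r\|_*$ is bounded. The density extends holomorphically as
\[
\rho(u)=\frac{s(u)-\overline{s(\bar u)}}{2\pi i}.
\]
By Lemma \ref{lem:saddle}(c), $r$ is holomorphic and bounded by $CL$ in the disc of radius $R=\eta N/L\to\infty$. Let $\tilde r$ be its Taylor polynomial of degree $\lceil\log L\rceil$. Once $R\ge2e$, Cauchy's estimates give
\[
\|r-\tilde r\|_{C^1[-1,1]}\le CL(2/R)^{1+\log L}\le CL/N .
\]
Put $\xi=\|\tilde r\|_*$. Since $\|\cdot\|_*\le C\|\cdot\|_\infty$, we have $|\xi-\|r\|_*|\le CL/N$.

If $\xi=0$, then $d\le CL/\ell$, as in (i). Otherwise apply Proposition \ref{prop:LAN} to $q=\tilde r/\xi$, which is even in setting (W). By \eqref{window} and \eqref{compare}, the resulting kernel $Q$ satisfies
\[
\|\widetilde K-Q\|_W\le CL/\ell+o(\xi).
\]
Lemma \ref{lem:TV} and the triangle inequality yield
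\[
d=(1+o(1))\erf\bigl(\xi\sqrt{\kappa/8}\bigr)+o(\xi)+O(L/\ell).
\]
As $\xi$ is bounded, the term $o(\xi)$ is absorbed in the first term. Replacing $\xi$ by $\|r\|_*$ costs $O(L/N)$.

Suppose now that $\|r\|_*\to\infty$, and fix $\Xi>0$. Let $r^{L'}$ be the function \eqref{rdef} with $L'\in[1,L]$ in place of $L$. Its norm is continuous in $L'$, and
\[
\|r^{L'}\|_*\le C\bigl(L'|\varrho-\rho(u_0)|+L'^2/N\bigr).
\]
So eventually there is $L'\le L$ with $\|r^{L'}\|_*=\Xi$, and necessarily $L'\to\infty$. Restriction to a smaller window cannot increase total variation distance. The bounded case gives $\liminf d\ge\erf(\Xi\sqrt{\kappa/8})$. Letting $\Xi\to\infty$, we obtain $d\to1$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $t=U_1/2$ and $t^2=(U_0+U_2)/4$, we have $\|t\|_*=\pi/\sqrt8$ and $\|t^2\|_*=\pi/\sqrt{12}$. In cases (a) and (b), respectively,
\[
r(t)=\frac{L^2}N\bigl(\rho'(u_0)t+O(L/N)\bigr),\qquad
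r(t)=\frac{L^3}{2N^2}\bigl(\rho''(0)t^2+O(L/N)\bigr).
\]
Substitute these into Theorem \ref{thm:distance}(ii). In case (a) the error $O(L/N)$ is negligible compared with $\min(1,L^2/N)$. Part (c) follows by differentiating \eqref{rhodim}. For $n=k$ we have $\rho\equiv\frac12$, so $r=0$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For arbitrary positive parameters, the kernel \eqref{Tdef} describes the symplectic skew Howe process in total variation on any $o(N)$ regular sites. On a growing mesoscopic window, the distance to the ordinary sine process is governed, up to $O(L/\ell)$, by the single number $\|r\|_*$. Under the non-degeneracy assumptions of Corollary \ref{cor}, this yields the thresholds $N^{1/2}$ in the bulk and $N^{2/3}$ at the wall.

The following questions are not answered here.
\begin{enumerate}
\item \textbf{Macroscopic sets.} When $|W|$ is comparable to $N$, the terms $A_+-1$ and $A_-$ are no longer negligible in trace norm. Find their effect on the law of $X\cap W$, and decide whether the order $|W|/N$ in Theorem \ref{thm:curved} is optimal.
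\item \textbf{Non-regular points.} Use Proposition \ref{prop:kernel} to study edges and cusps for general parameters, including the corner regime raised in \cite[Section 5.4]{BNNS}.
\item \textbf{Orthogonal groups.} Extend both theorems to the remaining dual pairs of \cite{NPS}.
\end{enumerate}

\section{Appendix}

Here we prove the perturbation bound used in Sections \ref{sec:family} and \ref{sec:limit}.

\begin{proof}[Proof of Lemma \ref{lem:TV}]
For a matrix $B$ on $\CC^W$, let $\Lambda(B)=\bigoplus_j\wedge^jB$ act on $\bigwedge\CC^W$. If $1-A$ is invertible, put
\[
B=A(1-A)^{-1},\qquad R(A)=\det(1-A)\,\Lambda(B).
\]
For diagonal $g$,
\[
\det(1-A)\det(1+(1+g)B)=\det(1+gA).
\]
Comparing coefficients of $\prod_{a\in Y}(1+g(a))$ shows that the diagonal entries of $R(A)$ are the numbers $p_A(Y)$. If $0\le Q<1$, then $R(Q)$ is positive semidefinite with trace one.

Let $c^*(u)$ be exterior multiplication by $u$, and let $c(u)$ be its adjoint. Both have norm $\|u\|$. We use the identities
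\begin{gather*}
c(v)c^*(u)+c^*(u)c(v)=v^*u,\qquad \Lambda(B+uv^*)=\Lambda(B)+c^*(u)\Lambda(B)c(v),\\
c^*(Bu)\Lambda(B)=\Lambda(B)c^*(u),\qquad\Lambda(B)c(B^*v)=c(v)\Lambda(B).
\end{gather*}
Let $A'=A+uv^*$, with $1-A'$ also invertible, and put $\alpha=v^*(1+B)u$. Then $\det(1-A')=(1-\alpha)\det(1-A)$, and
\[
A'(1-A')^{-1}=B+\frac{(u+Bu)(v+B^*v)^*}{1-\alpha}.
\]
Writing $R=R(A)$, we obtain
\[
R(A')=(1-\alpha)R+c^*(u+Bu)\,R\,c(v+B^*v).
\]
Expand the last term with the identities above. In particular,
\[
c^*(Bu)\,R\,c(B^*v)=(v^*Bu)R-c(v)Rc^*(u).
\]
All occurrences of $B$ outside $R$ cancel, and we are left with
\[
R(A')-R=c^*(u)Rc(v)-c(v)Rc^*(u)+Rc^*(u)c(v)-c(v)c^*(u)R .
\]
In trace norm, this gives $\|R(A')-R\|_1\le4\|u\|\|v\|\,\|R\|_1$.

Now pass from $Q$ to $A$ by adding, one at a time, the rank-one terms of a singular value decomposition of $A-Q$. Let the singular values be $s_j$. If $Q<1$ and $1$ is not an eigenvalue of any intermediate matrix, then
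\[
\|R(A)-R(Q)\|_1\le\prod_j(1+4s_j)-1\le e^{4\|A-Q\|_W}-1 .
\]
The absolute values of the diagonal entries of a matrix sum to at most its trace norm. This proves the inequality under the extra assumptions. To remove them, replace $(A,Q)$ by $(tA,tQ)$ and let $t\uparrow1$, avoiding finitely many values of $t$.

The last assertion of the lemma follows because total variation distance is at most one.
\end{proof}

\end{document}
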